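# Vectorial exceptional families of elements without complete continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal Z$ be ordered by a pointed closed convex cone $C$ with nonempty interior. Chiang proved that a multivalued vector complementarity problem in a Banach space has a solution or a $C$-exceptional family of elements, provided that all its truncations to balls are solvable. We show that, in any normed space, this alternative holds if and only if truncations of arbitrarily large radius are solvable. For cones with weakly compact truncations in a Banach space, we then remove the solvability hypothesis for $C$-pseudomonotone mappings that have compact convex values and are upper semicontinuous in the simple convergence topology. The operators in the values need not be completely continuous, and the mapping need not be bounded or uniformly continuous. For single-valued $C$-pseudomonotone mappings on cones with nonempty interior in reflexive spaces, hemicontinuity suffices. Weak compactness of the truncations cannot be dropped.

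**Keywords** Vector complementarity problems · Exceptional families of elements · Pseudomonotone multivalued mappings · Strongly exposed points

**Mathematics Subject Classification** 49J40 · 90C33

## 1 Introduction

All vector spaces below are real. The letter $X$ denotes a normed space, and $B(x,r)$ is an open ball. We fix a Hausdorff topological vector space $\mathcal Z\ne\{0\}$, a pointed closed convex cone $C\subset\mathcal Z$, and a point $e\in\operatorname{int}C$. The space $L(X,\mathcal Z)$ of continuous linear mappings always carries the topology of simple (pointwise) convergence. Subsets of $X$ carry the norm topology unless the weak topology is mentioned.

Let $T$ be a multivalued mapping with nonempty values from a convex set $\Omega\subset X$ into $L(X,\mathcal Z)$, with graph $\mathcal G_T$. A pair $(x,y)\in\mathcal G_T$ solves the problem GVVI$(T,\Omega)$ if
$$\langle y,u-x\rangle\notin-\operatorname{int}C\quad\text{for all }u\in\Omega .$$
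For a closed convex cone $\mathbb K$, this is the multivalued vector complementarity problem MVCP$(T,\mathbb K)$. We write $\mathbb K_r=\{x\in\mathbb K:\|x\|\le r\}$. The mapping $T$ is *$C$-pseudomonotone* if, for all $(x,y),(u,w)\in\mathcal G_T$,
$$\langle y,u-x\rangle\notin-\operatorname{int}C\ \Longrightarrow\ \langle w,u-x\rangle\notin-\operatorname{int}C .$$

Vector complementarity problems go back to Chen and Yang [4], and exceptional families to Smith [18] and to Isac, Bulavski and Kalashnikov [11]. Bianchi, Hadjisavvas and Schaible [2] showed that a scalar problem has a solution or an exceptional family whenever all its truncations are solvable. Mappings that satisfy such an alternative are called acceptable; see [12], and [6] for further scalar results. Chiang [5, Theorem 3.1] extended the theorem of [2] to vector problems in Banach spaces. For $C$-pseudomonotone mappings, the hypothesis on the truncations is verified in [5, Sect. 4] under the assumption that every operator in every $T(x)$ is completely continuous.

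That assumption serves to make the sets $\{x:\langle w,u-x\rangle\notin-\operatorname{int}C\}$ weakly closed, so that a KKM argument applies. These sets are complements of open convex cones, and in general they are not weakly closed. The earlier existence theorems known to us for such mappings assume complete continuity [5,7] or a related weak closedness condition [20]. Scalarization requires a different monotonicity assumption, such as the one in [21], because $C$-pseudomonotonicity does not pass to the compositions of $T$ with positive functionals.

Our main result, Theorem 3.1, improves [5, Theorem 3.1] in two ways. It gives a necessary and sufficient condition for the alternative in every normed space. It also proves the alternative with no solvability hypothesis and no complete continuity, for upper semicontinuous $C$-pseudomonotone mappings with compact convex values on cones with weakly compact truncations. The second statement rests on an existence theorem for fields of convex cones whose graph is open only in the norm topology (Theorem 4.2).

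Section 2 associates such a field with $T$. Section 3 contains the main result and shows that two of its hypotheses are needed. The existence theorem is proved in Sect. 4.

## 2 Descent cones

We use the standard function $\xi(z)=\inf\{t\in\mathbb R:te-z\in C\}$; see [10]. It is continuous and sublinear, and $-\operatorname{int}C=\{\xi<0\}$. Since $C$ is closed and pointed, $|z|_e=\max\{\xi(z),\xi(-z)\}$ is a continuous norm on $\mathcal Z$, for which $\xi$ is $1$-Lipschitz.

The *descent cone* of $T$ at $x\in\Omega$ is
$$D_T(x)=\{h\in X:\langle y,h\rangle\in-\operatorname{int}C\text{ for all }y\in T(x)\}.$$
This possibly empty set is convex, is invariant under multiplication by positive numbers, and does not contain $0$. If $T$ is $C$-pseudomonotone and $a,x\in\Omega$, then
$$\langle y,x-a\rangle\in-\operatorname{int}C\text{ for some }y\in T(x)\ \Longrightarrow\ x-a\in D_T(a).\tag{2.1}$$

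A *polytope* is the convex hull of a finite set. We call $T$ *hemicontinuous* if its restriction to every segment is upper semicontinuous. Part (ii) of the next theorem is an analogue of the demicontinuity of hemicontinuous monotone operators on open sets [14].

**Theorem 2.1** *Let $X$ be a Banach space and let $T$ have compact values. Then every $D_T(x)$ is open, and the following hold.*

(i) *If $T$ is upper semicontinuous, the graph of $D_T$ is open in $\Omega\times X$.*

(ii) *If $T$ is hemicontinuous and $C$-pseudomonotone, every pair $(x,h)$ with $h\in D_T(x)$ and $x+h\in\operatorname{int}\Omega$ is an interior point of this graph in $\Omega\times X$.*

*Proof* (i) Let $x_n\to x$ in $\Omega$, let $h_n\to h$, and let $y_n\in T(x_n)$ satisfy $\xi(\langle y_n,h_n\rangle)\ge0$. The image under $T$ of the compact set $\{x,x_1,x_2,\dots\}$ is compact. By the Banach–Steinhaus theorem, the $y_n$ are uniformly bounded as operators into $(\mathcal Z,|\cdot|_e)$. Hence $\liminf\xi(\langle y_n,h\rangle)\ge0$. The sequence $(y_n)$ has a cluster point $y\in T(x)$, and $\xi(\langle y,h\rangle)\ge0$. So $h\notin D_T(x)$, which proves (i). The same argument with $x_n=x$ needs no semicontinuity and shows that $D_T(x)$ is open.

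(ii) Put $O=D_T(x)\cap(\operatorname{int}\Omega-x)$. By hemicontinuity, each $k\in O$ belongs to $D_T(x+k/n)$ for large $n$. Thus $O$ is the union of the sets
$$O_{n,m}=\{k\in O:B(k,1/m)\subset D_T(x+k/n)\},\qquad n,m\in\mathbb N .$$
Let $k\in O_{n,m}$, and let $a\in\Omega$ satisfy $\|a-x\|<1/(nm)$. For $v=x+k/n$, the vector $n(v-a)=k+n(x-a)$ lies in $D_T(v)$, and hence in $D_T(a)$ by (2.1).

By Baire's theorem, every nonempty open subset of $O$ contains an open ball $U$ in which some $O_{n,m}$ is dense. For $a$ as above, the open set $U+n(x-a)$ lies in the closure of the open convex set $D_T(a)$, and therefore in $D_T(a)$ itself. So $(x,k)$ is interior to the graph for every $k\in U$. The set of all $k$ with this property is open and convex, and we have shown that its closure contains the open set $O$. It therefore contains $O$. □

**Theorem 2.2** *Let $T$ be $C$-pseudomonotone. Assume that $T$ is single-valued, or that it has compact convex values and is upper semicontinuous on every polytope in $\Omega$. If $x\in\Omega$ and $D_T(x)\cap(\Omega-x)=\emptyset$, then $(x,y)$ solves GVVI$(T,\Omega)$ for some $y\in T(x)$.*

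*Proof* The single-valued case is immediate. In the other case, suppose that there is no such $y$. By compactness, there are $h_1,\dots,h_m\in\Omega-x$ such that $T(x)$ lies in the open set $V=\{y:\min_i\xi(\langle y,h_i\rangle)<0\}$. For $\lambda$ in the standard simplex $\Sigma\subset\mathbb R^m$, put $h_\lambda=\sum\lambda_ih_i$. Choose $t\in(0,1)$ with $T(x+th_\lambda)\subset V$ for all $\lambda\in\Sigma$. The mapping
$$\Phi(\lambda)=\{(\langle y,h_i\rangle)_{i\le m}:y\in T(x+th_\lambda)\}$$
into the completion of $(\mathcal Z,|\cdot|_e)^m$ is upper semicontinuous with compact convex values, so its graph is compact. Extend $\xi$ by continuity. The formula
$$\psi_i(z)=\frac{\max\{-\xi(z_i),0\}}{\sum_j\max\{-\xi(z_j),0\}}$$
defines a continuous mapping $\psi$ from an open neighborhood of $\Phi(\Sigma)$ into $\Sigma$.

By Cellina's approximate selection theorem [1, Sect. 1.12], there are continuous mappings $g_n$ on $\Sigma$ whose graphs lie within $1/n$ of the graph of $\Phi$. For large $n$, Brouwer's theorem gives a fixed point of $\psi\circ g_n$. Passing to a convergent subsequence, we obtain $\lambda\in\Sigma$ and $z\in\Phi(\lambda)$ with $\lambda=\psi(z)$. The corresponding $y\in T(x+th_\lambda)$ satisfies $\xi(\langle y,h_\lambda\rangle)\le\sum\lambda_i\xi(z_i)<0$. By (2.1), $h_\lambda\in D_T(x)$, a contradiction. □

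## 3 Exceptional families of elements

Let $\mathbb K\subset X$ be a closed convex cone, and let $T$ be defined on $\mathbb K$. Following [5], a family $\{x_r:r>0\}\subset\mathbb K\setminus\{0\}$ is a *$C$-EFE* for $(T,\mathbb K)$ if $\|x_r\|\to\infty$ as $r\to\infty$, and for each $r$ there are $y_r\in T(x_r)$ and a nonzero $\widehat y_r\in L(X,\mathcal Z)$ such that

**E1.** $\langle\widehat y_r,x_r-u\rangle\notin-\operatorname{int}C$ for all $u\in X$ with $\|u\|\le\|x_r\|$;

**E2.** $\langle\widehat y_r+y_r,x_r\rangle=0$, and $\langle\widehat y_r+y_r,u\rangle\in C$ for all $u\in\mathbb K$.

The mapping $T$ is *$C$-EFE acceptable* if MVCP$(T,\mathbb K)$ has a solution or there is a $C$-EFE for $(T,\mathbb K)$.

**Theorem 3.1** *Let $\mathbb K$ be a closed convex cone in a normed space $X$.*

(i) *A multivalued mapping $T$ from $\mathbb K$ into $L(X,\mathcal Z)$ with nonempty values is $C$-EFE acceptable if and only if GVVI$(T,\mathbb K_r)$ is solvable for arbitrarily large $r$.*

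(ii) *Let $X$ be a Banach space and let $\mathbb K_1$ be weakly compact, as it is when $X$ is reflexive. A $C$-pseudomonotone mapping $T$ with nonempty compact convex values is $C$-EFE acceptable in each of the following cases:*

- (a) *$T$ is upper semicontinuous;*
- (b) *$\operatorname{int}\mathbb K\ne\emptyset$, and $T$ is upper semicontinuous on every polytope;*
- (c) *$\operatorname{int}\mathbb K\ne\emptyset$, and $T$ is single-valued and hemicontinuous.*

*In these cases, if MVCP$(T,\mathbb K)$ has no solution, there is a $C$-EFE with $\|x_r\|=r$ for all $r>0$.*

(iii) *If $X$ is a Banach space and $\mathbb K_1$ is not weakly compact, some constant single-valued mapping is not $C$-EFE acceptable.*

*Proof* (i) A solution $(x,y)$ of MVCP$(T,\mathbb K)$ solves every truncated problem with $r\ge\|x\|$. If $\{x_r\}$ is a $C$-EFE and $u\in\mathbb K_{\|x_r\|}$, then E2 gives
$$\langle y_r,u-x_r\rangle=\langle\widehat y_r+y_r,u\rangle+\langle\widehat y_r,x_r-u\rangle .$$
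The first term is in $C$ and the second is outside $-\operatorname{int}C$, so the sum is outside $-\operatorname{int}C$. Thus $(x_r,y_r)$ solves GVVI$(T,\mathbb K_{\|x_r\|})$. This proves necessity.

Conversely, suppose that MVCP$(T,\mathbb K)$ has no solution. For each $r>0$, choose a solution $(x_r,y_r)$ of a truncated problem of radius at least $r$. By Theorem 3.2 below, $\{x_r\}$ is a $C$-EFE.

(ii) By Theorem 4.1, GVVI$(T,\mathbb K_r)$ is solvable for every $r>0$. Apply Theorem 3.2.

(iii) By James' theorem [13], some $f\in X^*$ does not attain its infimum on $\mathbb K_1$. Let $T(x)$ be the operator $h\mapsto f(h)e$ for every $x$. A solution of GVVI$(T,\mathbb K_r)$ would minimize $f$ on $r\mathbb K_1$, so there is none. Apply (i). □

The next statement is [5, Theorem 3.2] without the completeness of $X$. The construction of $\widehat y$ from a scalar multiplier is taken from there.

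**Theorem 3.2** *If $(x,y)$ solves GVVI$(T,\mathbb K_r)$ but not MVCP$(T,\mathbb K)$, then $\|x\|=r$, and E1 and E2 hold for $x$, $y$ and some $\widehat y\neq0$.*

*Proof* Separate the convex set $\{\langle y,u-x\rangle:u\in\mathbb K_r\}$, which contains $0$, from the open convex cone $-\operatorname{int}C$. We obtain $\varphi\in\mathcal Z^*$, negative on $-\operatorname{int}C$ and with $\varphi(e)=1$, such that $x$ minimizes $f=\varphi\circ y$ on $\mathbb K_r$. Put $\lambda=-f(x)/r\ge0$. By homogeneity,
$$f(u)\ge-\lambda\|u\|\quad\text{for all }u\in\mathbb K .\tag{3.1}$$
If $\lambda=0$, then $f(u-x)\ge0$ for all $u\in\mathbb K$, and $(x,y)$ solves MVCP$(T,\mathbb K)$. Hence $\lambda>0$, and (3.1) with $u=x$ gives $\|x\|=r$.

By (3.1), the function $v\mapsto\inf_{u\in\mathbb K}(\lambda\|v+u\|+f(u))$ is finite, and it is sublinear. Let $\sigma$ be a linear minorant of it. Then $\|\sigma\|\le\lambda$, and $\sigma+f\ge0$ on $\mathbb K$. It follows that $\sigma(x)=\lambda r=-f(x)$. Define
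$$\langle\widehat y,u\rangle=(\sigma+f)(u)\,e-\langle y,u\rangle .$$
Condition E2 is clear. Moreover, $\varphi\circ\widehat y=\sigma\ne0$, and $\sigma(x-u)\ge0$ for $\|u\|\le r$. This gives $\widehat y\ne0$ and E1. □

**Remark 3.3** Convexity of the values cannot be omitted from Theorem 3.1(ii). Take $X=\mathcal Z=\mathbb K=\mathbb R$ and $C=\mathbb R_+$. Let $T(x)=\{x/|x|\}$ for $x\ne0$, and $T(0)=\{-1,1\}$. This mapping is monotone and upper semicontinuous with compact values, but no truncated problem is solvable. By Theorem 3.1(i), it is not acceptable. In particular, [5, Theorem 4.5] does not hold as stated for nonconvex values. The limit operator in the proof of [5, Theorem 4.4] depends on the test point.

## 4 Pseudomonotone multivalued mappings

It remains to solve the truncated problems.

**Theorem 4.1** *Let $\Omega$ be a nonempty weakly compact convex subset of a Banach space $X$. Let $T$ be a $C$-pseudomonotone mapping from $\Omega$ into $L(X,\mathcal Z)$ with nonempty compact convex values. If one of the conditions* (a), (b), (c) *of Theorem 3.1 holds with $\Omega$ in place of $\mathbb K$, then GVVI$(T,\Omega)$ has a solution.*

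We derive this from a statement about cones alone.

**Theorem 4.2** *Let $K$ be a nonempty weakly compact convex subset of a Banach space $X$. For $x\in K$, let $D(x)\subset X\setminus\{0\}$ be convex and invariant under multiplication by positive numbers. Assume that*

**D1.** *the graph of $D$ is open in $K\times X$ for the norm topology;*

**D2.** *if $a,x\in K$ and $x-a\in D(x)$, then $x-a\in\overline{D(a)}$.*

*Then $D(x)\cap(K-x)=\emptyset$ for some $x\in K$.*

*Proof of Theorem 4.1* By Theorem 2.2, it suffices to find $x\in\Omega$ with $D_T(x)\cap(\Omega-x)=\emptyset$. In case (a), apply Theorem 4.2 to $D_T$, using Theorem 2.1(i) and (2.1). In cases (b) and (c), put
$$D(x)=\{h\in D_T(x):x+th\in\operatorname{int}\Omega\text{ for some }t>0\}.$$
Condition D1 follows from Theorem 2.1(ii). Condition D2 follows from (2.1) and the identity $x+t(x-a)=a+(1+t)(x-a)$. At the point $x$ given by Theorem 4.2, the open set $D_T(x)$ misses $\operatorname{int}\Omega-x$. Hence it misses $\Omega-x$. □

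We prove Theorem 4.2 by contradiction. *Until the end of its proof, assume that*
$$D(x)\cap(K-x)\ne\emptyset\quad\text{for every }x\in K.\tag{4.1}$$
Each $D(x)$ is then a nonempty open convex cone, so $0\in\overline{D(x)}$ and $\overline{D(x)}+D(x)\subset D(x)$.

By [8], there are a reflexive space $Y$ and an injective bounded operator $j:Y\to X$ that maps the unit ball onto a set containing $K$. The bounded closed convex set $j^{-1}(K)$ and the cones $j^{-1}(D(jx))$ again satisfy D1, D2 and (4.1). For D2, add to $x-a$ a small element of the nonempty cone $j^{-1}(D(ja))$. So we may assume that $X$ is reflexive. By Troyanski's renorming theorem [19], we may also assume that the convex function $N(v)=\|v\|^2$ is Fréchet differentiable, and hence of class $C^1$.

Fix $\Delta>\operatorname{diam}K$. For $a,w\in K$, put
$$\Lambda(a)=K\cap\bigl(a+\overline{D(a)}\bigr),\qquad W(w)=\{a\in K:w\notin\Lambda(a)\}.$$
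The set $\Lambda(a)$ is closed and convex and contains $a$. In particular, for fixed $a$, the condition $a\in W(w)$ is weakly open in $w\in K$. For $x\in K$ and $A\subset K$, we say that

- $x$ *excludes* $A$ if $A\cap\Lambda(x)=\emptyset$;
- $x$ *$r$-excludes* $A$ if $\operatorname{dist}(x,W(w))<r$ for all $w\in A$.

For a nonempty closed convex set $A\subset K$ and $0<\delta<1$, write $A[\delta]=(1-\delta)A+\delta K$. These sets are closed and convex and increase with $\delta$. Also $A[\delta][\delta']=A[\delta'']$, where $1-\delta''=(1-\delta)(1-\delta')$.

We shall take a minimal closed convex set that no point excludes, remove a small slice from it, and deduce that some point excludes the whole set after all. Four lemmas are needed.

**Lemma 4.3** *For every $w\in K$, the set $W(w)$ is nonempty. If $a\in W(w)$ and $0\le s<1$, then $(1-s)a+sw\in\overline{W(w)}$.*

*Proof* Take $h\in D(w)\cap(K-w)$. For small $t>0$, the point $b=w+th$ satisfies $h\in D(b)$. Since $0\notin D(b)$, we have $-th\notin\overline{D(b)}$. Thus $b\in W(w)$.

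Now let $a\in W(w)$, $0<s<1$ and $x=(1-s)a+sw$. Choose $u\in K$ with $u-x\in D(x)$, and put
$$w'=(1-\varepsilon)w+\varepsilon u,\qquad x'=(1-s)a+sw'.$$
For small $\varepsilon>0$, we have $w'\notin\Lambda(a)$ and $u-x'\in D(x')$. Suppose that $w\in\Lambda(x')$. Then $w'-x'\in D(x')$. Both $w'-x'$ and $x'-a$ are positive multiples of $w'-a$, so D2 gives $w'\in\Lambda(a)$, a contradiction. Hence $x'\in W(w)$, and $x'\to x$ as $\varepsilon\to0$. □

The next lemma replaces the weak closedness used in KKM arguments.

**Lemma 4.4** *Let $A_0\subset A\subset K$ be nonempty closed convex sets. Let $\mu:A\to[0,\infty)$ be weakly continuous and vanish outside $A_0$. Suppose that $x\in K$, $r>0$ and*
$$\operatorname{dist}(x,W(w))<r(1+\mu(w))\quad\text{for all }w\in A.$$
*Then there are $m\in\mu(A)$ and $z\in A_0$ such that $(x+mz)/(1+m)$ $r$-excludes $A$.*

*Proof* Fix $M>\Delta\max\mu$. We construct a number $\varepsilon>0$, numbers $0=\lambda_0<\lambda_1<\cdots\le1$, finite sets $E_k\subset K$, and weak-to-norm continuous mappings $G_k:A\to X$ with $G_k(w)\in x+\lambda_k\mu(w)A_0$. They will have the property that, for every $w\in A$, some $a\in E_k\cap W(w)$ satisfies
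$$N\bigl((1+\lambda_k\mu(w))a-G_k(w)\bigr)<r^2(1+\mu(w))^2-2\varepsilon(1-\lambda_k).\tag{4.2}$$
For fixed $a$, both (4.2) and the condition $a\in W(w)$ are weakly open in $w$. Thus, with $G_0\equiv x$, the hypothesis and the weak compactness of $A$ provide $\varepsilon$ and $E_0$.

Suppose that step $k$ is complete and $\lambda_k<1$. The set
$$S_k=\{(1+\lambda_k\mu(w))a-G_k(w):w\in A,\ a\in E_k\}$$
is norm compact. Since $N'$ is continuous, all sufficiently small $\sigma>0$ satisfy
$$N(v+\sigma h)\le N(v)+\sigma\langle N'(v),h\rangle+\varepsilon\sigma\qquad(v\in S_k,\ \|h\|\le M).\tag{4.3}$$
Let $\sigma_k$ be the largest $\sigma\in(0,1-\lambda_k]$ that satisfies (4.3), and put $\lambda_{k+1}=\lambda_k+\sigma_k$.

As $N'(S_k)$ is norm compact, the seminorm $q(h)=\max_{v\in S_k}|\langle N'(v),h\rangle|$ is weakly continuous on bounded sets. The weakly open sets $\{w\in A:\mu(w)q(w-z)<\varepsilon\}$, $z\in A_0$, cover $A$, because $\mu$ vanishes outside $A_0$. A finite partition of unity subordinate to this cover gives a weak-to-norm continuous mapping $\pi:A\to A_0$ with $\mu(w)q(w-\pi(w))<\varepsilon$ on $A$. Put $G_{k+1}=G_k+\sigma_k\mu\pi$.

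Given $w\in A$, take $a$ as in (4.2), and let $v\in S_k$ be the argument of $N$ there. By Lemma 4.3, the point
$$a'=\frac{(1+\lambda_k\mu(w))a+\sigma_k\mu(w)w}{1+\lambda_{k+1}\mu(w)}$$
lies in $\overline{W(w)}$. It satisfies $\|a'-a\|<M\sigma_k$ and
$$(1+\lambda_{k+1}\mu(w))a'-G_{k+1}(w)=v+\sigma_k\mu(w)(w-\pi(w)).$$
By (4.3) and the choice of $\pi$, the value of $N$ at this vector is at most $N(v)+2\varepsilon\sigma_k$. So $a'$ satisfies (4.2) with $k+1$ in place of $k$. The inequalities are strict, so we may replace $a'$ by a nearby point of $W(w)$. Weak compactness now gives a finite set $E_{k+1}\subset E_k+B(0,M\sigma_k)$ with the required property.

We claim that $\lambda_k=1$ after finitely many steps. Otherwise $\sigma_k<1-\lambda_k$ for all $k$, and $\sum\sigma_k\le1$. Then $\bigcup E_k$ is totally bounded and $(G_k)$ converges uniformly, so $\bigcup S_k$ is relatively norm compact. Hence there is $\sigma^*>0$ such that (4.3) holds for all $k$ and all $\sigma\le\sigma^*$. Maximality gives $\sigma_k\ge\sigma^*$ for all $k$, which is absurd.

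When $\lambda_k=1$, put $g=G_k/(1+\mu)$. By (4.2), $\operatorname{dist}(g(w),W(w))<r$ for all $w\in A$. Define
$$\Phi(w)=A\cap\bigcap\{\Lambda(a):a\in K\cap B(g(w),r)\}.$$
The values of $\Phi$ are convex, and $w\notin\Phi(w)$ for every $w$. The graph of $\Phi$ is the intersection, over $a\in K$, of the weakly closed sets
$$\{(w,w')\in A\times A:\|a-g(w)\|\ge r\text{ or }w'\in\Lambda(a)\}.$$
By the Kakutani–Fan–Glicksberg theorem [9], some value $\Phi(w)$ must be empty. This means that $g(w)$ $r$-excludes $A$, and $g(w)$ has the required form. □

Next we pass from approximate to exact exclusion. Call an open ball $U$ *good* if, for every $\delta\in(0,1)$ and every sufficiently small $\rho>0$, there is $r>0$ with the following property:

> If $A\subset K$ is nonempty, closed and convex, and $x\in K\cap U$ $r$-excludes $A[\delta]$, then some point of $(1-\rho)x+\rho A[\delta]$ excludes $A$.

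**Lemma 4.5** *Every $x_0\in K$ is the center of a good ball.*

*Proof* By (4.1) and D1, there are $u\in K$ and $R,\kappa>0$ such that $B(u-a,\kappa)\subset D(a)$ for all $a\in K\cap B(x_0,3R)$. We show that $B(x_0,R)$ is good.

Given $\delta$, put $\eta=\delta\kappa/4$. For $a$ as above, $v\in X$ and $\delta/2\le\theta<1$, we have
$$\operatorname{dist}(v-a,D(a))<\eta\ \Longrightarrow\ B\bigl((1-\theta)v+\theta u-a,\eta\bigr)\subset D(a).\tag{4.4}$$
Indeed, every point of this ball has the form $(1-\theta)h+\theta(u-a+b)$ with $h\in D(a)$ and $\|b\|<2\eta/\theta\le\kappa$.

Let $\rho\in(0,1)$ satisfy $\rho\Delta<\min\{R,\eta/2\}$, and put $r=\rho\min\{R,\eta/2\}$. Suppose that $x\in K\cap B(x_0,R)$ $r$-excludes $A[\delta]$. Put
$$A'=(1-\delta/2)A+(\delta/2)u\subset A[\delta],\qquad F_0=(1-\rho)x+\rho A'.$$

We first check that $x$ $r$-excludes $F_0$. Let $w\in A'$ and $c=(1-\rho)x+\rho w$. For $\theta=\delta/(2-\delta)$, the point $w^+=(1-\theta)w+\theta u$ belongs to $A[\delta]$. Choose $a\in W(w^+)$ with $\|a-x\|<r$. By (4.4), $\operatorname{dist}(w-a,D(a))\ge\eta$. The vector $(c-a)/\rho$ differs from $w-a$ by less than $r/\rho\le\eta/2$. Hence $a\in W(c)$, as required.

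Put $p_0=x$. Suppose that $p_n$ $2^{-n}r$-excludes $F_n$. Lemma 4.4, with $\mu\equiv1$ and both sets equal to $F_n$, gives $z_n\in F_n$ such that $p_{n+1}=(p_n+z_n)/2$ $2^{-n-1}r$-excludes $F_n$. In particular, it $2^{-n-1}r$-excludes $F_{n+1}=(F_n+z_n)/2\subset F_n$. By induction,
$$F_n-p_n=2^{-n}\rho(A'-x).$$
The closed sets $F_n$ therefore shrink to a point $\bar x\in F_0$, and $p_n\to\bar x$. Note that $\|\bar x-x\|\le\rho\Delta$.

We show that $\bar x$ excludes $A$. Suppose that $z\in A\cap\Lambda(\bar x)$, and put
$$w=(1-\delta/2)z+(\delta/2)u,\qquad c_n=p_n+2^{-n}\rho(w-x)\in F_n.$$
Choose $a_n\in W(c_n)$ with $\|a_n-p_n\|<2^{-n}r$. Then $a_n\to\bar x$. For large $n$, we have $a_n\in B(x_0,3R)$, and $\operatorname{dist}(z-a_n,D(a_n))<\eta$ by D1. So $B(w-a_n,\eta)\subset D(a_n)$ by (4.4). However,
$$\bigl\|2^n\rho^{-1}(c_n-a_n)-(w-a_n)\bigr\|\le\|a_n-x\|+r/\rho<\eta$$
for large $n$. Thus $c_n-a_n\in D(a_n)$, which contradicts $a_n\in W(c_n)$. □

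**Lemma 4.6** *Let $A\subset K$ be nonempty, closed and convex, and let $0<\varepsilon'<\varepsilon<\gamma<1$. If some $p\in K$ excludes $A[\varepsilon]$, then some point of $A[\gamma]$ excludes $A[\varepsilon']$.*

*Proof* For $x\in K$, let $R(x)>0$ be the supremum of the radii, at most $\Delta$, of the good balls centered at $x$. A ball contained in a good ball is good, so $R(x')\ge R(x)-\|x-x'\|$.

Choose $\varepsilon=\varepsilon_0>\varepsilon_1>\cdots>\varepsilon'$, and put $p_0=p$. Suppose that $p_k$ excludes $A[\varepsilon_k]$. Put $s_k=R(p_k)/(4\Delta)$, and write $A[\varepsilon_k]=A[\varepsilon_{k+1}][\delta]$. For this $\delta$ and the good ball $U=B(p_k,R(p_k)/2)$, choose $\rho\le s_k$ and $r$ as in the definition of a good ball.

Lemma 4.4 with $\mu\equiv s_k/(1-s_k)$ gives a point of $(1-s_k)p_k+s_kA[\varepsilon_k]\subset U$ that $r$-excludes $A[\varepsilon_k]$. Since $U$ is good, we obtain a point $p_{k+1}$ that excludes $A[\varepsilon_{k+1}]$ and satisfies
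$$p_{k+1}\in(1-t_k)p_k+t_kA[\varepsilon],\qquad t_k=1-(1-\rho)(1-s_k)\in[s_k,2s_k].$$
If $\sum s_k$ were finite, $(p_k)$ would converge in $K$, and then $\liminf R(p_k)>0$, contradicting $s_k\to0$. Hence $\theta_k=\prod_{i<k}(1-t_i)\to0$. For large $k$, we have $p_k\in\theta_kp+(1-\theta_k)A[\varepsilon]\subset A[\gamma]$, and $p_k$ excludes $A[\varepsilon']$. □

*Proof of Theorem 4.2* Consider the closed convex subsets of $K$ that meet every $\Lambda(p)$, $p\in K$. The set $K$ is one of them. By weak compactness and Zorn's lemma, there is a minimal one, say $A$. By Lemma 4.3, $A$ is not a singleton.

Every nonempty weakly compact convex set in a Banach space has a strongly exposed point [15,19]. So there are $x_0\in A$ and a continuous affine function $\ell$ with $\ell(x_0)=0$ and $\ell\ge0$ on $A$, such that the diameter of $\{z\in A:\ell(z)\le\alpha\}$ tends to $0$ as $\alpha\downarrow0$. Let $B(x_0,R)$ be a good ball. Choose $\alpha>0$ so small that
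$$\{z\in A:\ell(z)\le4\alpha\}\subset B(x_0,R/2),\qquad A^-=\{z\in A:\ell(z)\ge\alpha\}\ne\emptyset .$$

By minimality, some $p\in K$ excludes $A^-$. The disjoint weakly compact sets $A^-$ and $\Lambda(p)$ are at a positive distance. Hence $p$ excludes $A^-[\varepsilon]$ for some $\varepsilon\in(0,1)$ with $\varepsilon\Delta<R/4$. Choose $0<\varepsilon'<\varepsilon<\gamma<1$ such that $s=1-\varepsilon'/\gamma$ satisfies $s\Delta<R/4$. By Lemma 4.6, some $x\in A^-[\gamma]$ excludes $A^-[\varepsilon']$.

We claim that $x\in B(x_0,R)$. Write $x=(1-\gamma)a+\gamma b$ with $a\in A^-$ and $b\in K$, and take $z\in A\cap\Lambda(x)$. The point $x'=(1-s)x+sz$ lies in $\Lambda(x)$, and so not in $A^-[\varepsilon']$. Since $(1-s)\gamma=\varepsilon'$, we have $x'=(1-\varepsilon')a'+\varepsilon'b$ with $a'\in[a,z]\subset A$. Thus $a'\notin A^-$, and
$$\|x-x_0\|\le\|x-x'\|+\|x'-a'\|+\|a'-x_0\|<s\Delta+\varepsilon'\Delta+R/2<R .$$

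Now choose $\delta\in(0,\varepsilon']$ so small that each $w=(1-\delta)z+\delta b$, with $z\in A$ and $b\in K$, satisfies $\|w-z\|<R/2$ and $|\ell(w)-\ell(z)|<\alpha$. This has two consequences.

- The set $A_0=\{w\in A[\delta]:\ell(w)\le3\alpha\}$, which contains $x_0$, lies in $B(x_0,R)$.
- If $w\in A[\delta]$ and $\ell(w)\ge2\alpha$, then $w\in A^-[\varepsilon']$, and so $x\in W(w)$.

Take $\rho$ and $r$ for this $\delta$ from the definition of the good ball $B(x_0,R)$, and put
$$\mu(w)=\frac{\Delta}{r}\max\Bigl\{3-\frac{\ell(w)}{\alpha},\,0\Bigr\},\qquad w\in A[\delta].$$
If $\ell(w)\ge2\alpha$, then $\operatorname{dist}(x,W(w))=0$. Otherwise $\operatorname{dist}(x,W(w))<\Delta\le r\mu(w)$ by Lemma 4.3. Lemma 4.4 therefore gives a point in the convex hull of $\{x\}\cup A_0$ that $r$-excludes $A[\delta]$. This point lies in the good ball $B(x_0,R)$, so some point of $K$ excludes $A$. This contradicts the choice of $A$. Hence (4.1) is impossible. □

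**Remark 4.7** For a single-valued $T$ in case (a), Theorems 3.1(ii) and 4.1 remain true if $T$ is only $C$-quasimonotone, that is, if $\langle T(x),x-a\rangle\in-\operatorname{int}C$ implies $\langle T(a),x-a\rangle\in-C$. Indeed, a point with an empty descent cone is a solution. If there is no such point, then $\overline{D_T(a)}=\{h:\langle T(a),h\rangle\in-C\}$ for all $a$, and D2 holds.

We close with a comparison with earlier work. Removing a small slice from a minimal weakly compact convex set is the device of Namioka and Asplund [16], and the iteration in Lemma 4.6 is in the spirit of Bishop and Phelps [3]. Adaptively chosen convex combinations also occur, in a different construction, in the recent fixed point theorem of [17], which is not used here.

Theorem 4.1 dispenses with the complete continuity required in [7, Theorem 1] and [5, Theorem 4.3]. For single-valued hemicontinuous mappings on sets with nonempty interior, nothing is required in exchange. On sets with empty interior, we use upper semicontinuity where those results use continuity along segments, so Theorem 4.1 does not contain them. We have not decided whether hemicontinuity alone suffices in that case.
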